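# OPTIMAL PROXIMAL DECOMPOSITION OF STRONGLY MONOTONE LIPSCHITZ BLOCKS UNDER ARBITRARY SCHEDULES AND DELAYS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of finding $(x,y)\in A\times A^\perp$ with $y\in Tx$, where $A$ is a subspace and $T$ is a product of strongly monotone Lipschitz operators with known constants. The scaled proximal decomposition method resolves every block at every iteration, and its speed ratio is that of the worst block. We give a weighted version in which the blocks may be resolved in any order and with any delays, and we prove an explicit error bound for each schedule. For a suitable schedule, each block converges at its own ratio, counted in its own proximal steps. When the subspace and the dimension are unrestricted and the condition numbers exceed one, the bound with the best scaling factors is exactly optimal for every prescribed schedule, among deterministic and randomized methods. This determines the exact number of proximal steps that each block needs.

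**Key words.** proximal decomposition, partial inverse, asynchronous algorithm, linear convergence, oracle complexity

**AMS subject classifications.** 90C25, 47H05, 65Y05

## 1. Introduction.

Let $X=X_1\times\dots\times X_m$ be a product of finite dimensional Euclidean spaces, let $A$ be a subspace of $X$, and put $B=A^\perp$. We write $z_A,z_B$ for the orthogonal projections of $z$ and $z_i$ for its component in $X_i$. Given maximal monotone operators $T_i$ on $X_i$ and their product $T$, the problem is

$$\text{(P)}\qquad\text{find }(x,y)\in A\times B\text{ such that }y_i\in T_ix_i,\quad i=1,\dots,m.$$

The blocks $T_i$ describe subsystems and $A$ links them. The standard example is the minimization of $\sum_if_i(x_i)$ over $A$. Since $m=1$ is allowed, the product form excludes no operator.

Mahey, Oualibouch, and Pham Dinh Tao [13] analyzed the following scaled form of Spingarn's partial inverse method [19].

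ALGORITHM 1 (SPDG). *Given $(x^k,y^k)\in A\times B$, find $(u,v)\in\mathrm{Gr}(T)$ with $u+\lambda v=x^k+\lambda y^k$, and set $(x^{k+1},y^{k+1})=(u_A,v_B)$.*

Their main result [13, Theorem 4.2] assumes that $T$ is $\rho$-strongly monotone and $L$-Lipschitz. It states that $(x^k,\lambda y^k)$ converges linearly with ratio

$$\sqrt{1-\frac{2\lambda\rho}{(1+\lambda L)^2}},$$

whose least value is $\sqrt{1-\rho/(2L)}$. Alves and Lima [1] lowered this value to $\sqrt{1-\rho/(\rho+L)}$. SPDG is an instance of Douglas–Rachford splitting [12], and for the Peaceman–Rachford variant Giselsson [8] obtained the tight ratio $\sqrt{(L-\rho)/(L+\rho)}$. For gradients the tight ratio is $(\sqrt L-\sqrt\rho)/(\sqrt L+\sqrt\rho)$ [9]. The further gains of [4] need a second operator that is cocoercive, which the normal cone to a proper subspace is not.

These results treat $T$ as a whole. Let $\delta_i$ be the tight ratio for $T_i$ alone and let $\delta=\max_i\delta_i$. Even with one scaling factor per block, they call for $\log(1/\varepsilon)/\log(1/\delta)$ proximal steps on every block to reach relative accuracy $\varepsilon$. They also make each iteration wait for all the blocks. We remove both limitations by averaging the data exchanged between the proximal steps and the projection, with weights computed from the $\delta_i$. For strongly monotone Lipschitz blocks we prove the following.

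1. For any order of activation and any delays, the relative error after $k$ iterations is at most $(1+(1-\delta^2)t_k)^{-1/2}$. The number $t_k$ is obtained from the schedule by a scalar recursion (§3).
2. With a suitable deterministic schedule, block $i$ makes only $\log(1/\varepsilon)/\log(1/\delta_i)+O(1)$ steps as $\varepsilon\to0$ (§4).
3. If the condition numbers exceed one and the worst case is taken over all subspaces and dimensions, no method improves on the bound in 1 for any prescribed schedule. No method saves even one step of any block in 2 (§5).

With $m=1$ and no delay, the first statement is the bound of [8], [9]. The new content lies in the other schedules and in the case $m\ge2$.

The closest earlier result that we know is the random sweeping analysis of Combettes and Pesquet [7]. With well chosen probabilities it gives nearly the count in 2 when all blocks are ill conditioned. It is a mean square estimate for independent sampling without delays, and its total count has a larger leading term unless all $\delta_i$ are equal (see the Appendix).

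The classical theory of arbitrary delays [5], [3] rests on contraction in a maximum norm, which is not available for (P). In Euclidean norms, ARock [18] samples at random and damps its steps according to the delay, while projective splitting [6] converges under bounded delays. Delay-independent rates per epoch were obtained in [14] for a proximal gradient method with one shared variable. The aim of giving each component its own oracle count comes from gradient sliding [11].

Our proof is an energy balance in the variables $u\pm v$. Control theory uses these variables to keep delayed connections passive [2], including connections between different sampling rates [10]. Our lower bound uses a hidden chain of directions, as in [15], [17], and follows a path of dependent queries, as in [20]. To our knowledge, the weights and the exact agreement of the two bounds for every schedule are new.

## 2. The scaled decomposition on the graph of a block.

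This section collects known facts. Choose scaling factors $\lambda_i>0$ and replace $(x_i,y_i)$ by $(\lambda_i^{-1/2}x_i,\lambda_i^{1/2}y_i)$. The images of $A$ and $B$ are again orthogonal complements, so the new problem has the form (P). We use these variables from now on. In the original variables our squared norm is

$$\sum_i\left(\lambda_i^{-1}\|x_i\|^2+\lambda_i\|y_i\|^2\right),$$

and projections are taken in this fixed norm. With a common factor $\lambda$ they are the ordinary projections, and the norm is proportional to the one used in [13].

By Minty's theorem, each $q\in X_i$ is uniquely a sum $u+v$ with $(u,v)\in\mathrm{Gr}(T_i)$. Computing this pair is a *proximal step* of block $i$. We put $C_iq=u-v$ and suppose that numbers $\delta_i\in(0,1]$ are known with

$$\|C_iq-C_iq'\|\le\delta_i\|q-q'\|\qquad(q,q'\in X_i).\tag{1}$$

As before, $\delta=\max_i\delta_i$. Suppose that the differences $(\Delta u,\Delta v)$ of points of $\mathrm{Gr}(T_i)$ satisfy

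$$2\langle\Delta u,\Delta v\rangle\ge\theta\left(\|\Delta u\|^2+\|\Delta v\|^2\right).$$

Expanding $\|\Delta u\pm\Delta v\|^2$ then gives (1) with $\delta_i^2=(1-\theta)/(1+\theta)$. In particular, $\delta_i=1$ is always valid. Two cases give more [8], [9].

*Type M.* The original block is $\rho_i$-strongly monotone and $L_i$-Lipschitz. The scaled constants are $\lambda_i\rho_i$ and $\lambda_iL_i$, so we may take $\theta=2\lambda_i\rho_i/(1+\lambda_i^2L_i^2)$. The best choice is

$$\lambda_i=\frac1{L_i},\qquad\delta_i=\sqrt{\frac{L_i-\rho_i}{L_i+\rho_i}}.\tag{2}$$

*Type G.* The block is, in addition, a gradient. In the original variables,

$$(\rho_i+L_i)\langle\Delta u,\Delta v\rangle\ge\rho_iL_i\|\Delta u\|^2+\|\Delta v\|^2$$

by [16, Theorem 2.1.12]. This gives $\theta=2\sqrt{\rho_iL_i}/(\rho_i+L_i)$ for the choice

$$\lambda_i=\frac1{\sqrt{\rho_iL_i}},\qquad\delta_i=\frac{\sqrt{L_i}-\sqrt{\rho_i}}{\sqrt{L_i}+\sqrt{\rho_i}}.\tag{3}$$

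If $\rho_i=L_i$, any $\delta_i\in(0,1]$ may be used with these scalings.

Let $C=C_1\times\dots\times C_m$, and let $Rz=z_A-z_B$ be the reflection in $A$. For $(x,y)\in A\times B$ and $z=x+y$ we have $x-y=Rz$. Hence $(x,y)$ solves (P) if and only if $z=RCz$. When $\delta<1$, the map $RC$ is a contraction and (P) has exactly one solution.

For a solution $(x^*,y^*)$ and a starting pair $(x^0,y^0)\in A\times B$, we write

$$z^*=x^*+y^*,\qquad w^*=x^*-y^*,\qquad d_0=\|(x^0,y^0)-(x^*,y^*)\|.$$

Thus $w^*=Cz^*$, $z^*=Rw^*$, and $d_0=\|x^0+y^0-z^*\|$.

## 3. The weighted proximal decomposition algorithm.

We first describe when the blocks work.

DEFINITION 3.1. *A schedule is a sequence of pairs $(I_k,J_k)$, $k\ge1$, of possibly empty subsets of $\{1,\dots,m\}$. At iteration $k$, the blocks in $I_k$ start a proximal step and those in $J_k$ finish one. In the order $I_1,J_1,I_2,J_2,\dots$, the starts and finishes of each block must alternate, beginning with a start. The schedule is without delay if $I_k=J_k$ for all $k$.*

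Consider the last step that block $i$ has finished by the end of iteration $k$, and let $\ell_i(k)\le k$ be the iteration at which it started. For $k\ge0$ define

$$t_{i,k}=\begin{cases}\delta_i^{-2}\left(1+t_{\ell_i(k)-1}\right)&\text{if block }i\text{ has finished a step},\\0&\text{otherwise,}\end{cases}\qquad t_k=\min_it_{i,k}.\tag{4}$$

In particular $t_0=0$.

The algorithm stores points with nonnegative weights and merges them by the rule

$$(\alpha,p)\oplus(\beta,q)=\left(\alpha+\beta,\ \frac{\alpha p+\beta q}{\alpha+\beta}\right).$$

A point of weight zero is arbitrary and has no effect. Each block has three registers:

- an input register $(\alpha_i,p_i)$, which collects the data for its next step;
- a work register $(\beta_i,q_i)$, which holds the argument of the step in progress;
- an output register $(\gamma_i,(u_i,v_i))$, which holds an average of its results.

ALGORITHM 2 (WPDG). *Set $(\alpha_i,p_i)=(1,x_i^0+y_i^0)$ and $\beta_i=\gamma_i=0$. Iteration $k\ge1$ has three parts.*

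(a) *For $i\in I_k$, set $(\beta_i,q_i)\leftarrow(\alpha_i,p_i)$ and then $\alpha_i\leftarrow0$. Start the proximal step at $q_i$.*

(b) *For $i\in J_k$, receive $(\hat u_i,\hat v_i)\in\mathrm{Gr}(T_i)$ with $\hat u_i+\hat v_i=q_i$. Merge $(\beta_i,(\hat u_i,\hat v_i))$ into the output register and set $\beta_i\leftarrow0$.*

(c) *Let $h_k=\min_i\gamma_i/\delta_i^2$. If $h_k>0$, compute $r=R(u-v)$ and, for all $i$, set*

$$\gamma_i\leftarrow\gamma_i-\delta_i^2h_k,\qquad(\alpha_i,p_i)\leftarrow(\alpha_i,p_i)\oplus(h_k,r_i).$$

*The estimate after iteration $k$ is $(x^k,y^k)=(z^k_A,z^k_B)$, where $z_i^k$ is the point of*

$$(\alpha_i,p_i)\oplus(\beta_i,q_i)\oplus(\gamma_i,u_i+v_i).$$

An iteration uses at most one projection, and one more is needed when an estimate is requested. Each block stores four vectors. The future of the schedule is never consulted.

THEOREM 3.2. *Suppose that (1) holds and that (P) has a solution. For every schedule and every $k\ge0$, Algorithm* WPDG *satisfies*

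$$\sum_{i=1}^m\left(1+(1-\delta_i^2)t_k\right)\|z_i^k-z_i^*\|^2\le d_0^2.\tag{5}$$

*In particular,*

$$\|(x^k,y^k)-(x^*,y^*)\|\le\frac{d_0}{\sqrt{1+(1-\delta^2)t_k}}.\tag{6}$$

*Proof.* All weights remain nonnegative by the choice of $h_k$. We first show by induction that $h_1+\dots+h_k=t_k$.

Suppose this is true before iteration $k$. When iteration $\ell\le k$ begins, the total weight that has entered the input register of block $i$ is $1+t_{\ell-1}$. Every start empties that register, and the steps of a block finish in order. The steps finished by iteration $k$ therefore have total weight $1+t_{\ell_i(k)-1}$, or zero if there are none. In both cases this weight is $\delta_i^2t_{i,k}$.

The earlier executions of (c) have removed $\delta_i^2t_{k-1}$ from the output register. Just before (c) we thus have $\gamma_i=\delta_i^2(t_{i,k}-t_{k-1})$, which gives $h_k=t_k-t_{k-1}$ and completes the induction. It follows that $t_k$ is nondecreasing and that, after iteration $k$,

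$$\gamma_i=\delta_i^2(t_{i,k}-t_k),\qquad\alpha_i+\beta_i+\gamma_i=1+(1-\delta_i^2)t_k.\tag{7}$$

For the analysis, append a third coordinate $e_i$ to the point $(u_i,v_i)$ of the output register. In (b) the new point receives the coordinate $\|q_i-z_i^*\|^2$, which is averaged along with the other two. Whenever $\gamma_i>0$,

$$\|u_i+v_i-z_i^*\|^2\le e_i,\qquad\|u_i-v_i-w_i^*\|^2\le\delta_i^2e_i.\tag{8}$$

Indeed, each new triple satisfies (8) by (1), and (8) defines a convex set of triples. Now consider

$$V=\sum_i\left(\alpha_i\|p_i-z_i^*\|^2+\beta_i\|q_i-z_i^*\|^2+\gamma_ie_i\right).$$

Initially $V=d_0^2$. Part (a) does not change $V$, because a block that starts has $\beta_i=0$. Part (b) does not change it either.

If $h_k>0$, part (c) lowers the output terms by $h_k\sum_i\delta_i^2e_i$. By convexity, it raises the input terms by at most

$$h_k\|r-z^*\|^2=h_k\|R(u-v)-Rw^*\|^2=h_k\sum_i\|u_i-v_i-w_i^*\|^2\le h_k\sum_i\delta_i^2e_i.$$

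Hence $V\le d_0^2$ at all times. Convexity and the first inequality in (8) give

$$V\ge\sum_i(\alpha_i+\beta_i+\gamma_i)\|z_i^k-z_i^*\|^2,$$

and (5) follows from (7). The left side of (6) equals $\|z^k-z^*\|$, so (6) follows as well. $\square$

To evaluate the bound, put

$$\tau_i(n)=\sum_{j=1}^n\delta_i^{-2j},\qquad\text{so that}\qquad1+(1-\delta_i^2)\tau_i(n)=\delta_i^{-2n}.\tag{9}$$

We write $\tau(n)$ for the same sum with $\delta$ in place of $\delta_i$.

COROLLARY 3.3. *Let $\delta<1$ and $0=k_0<k_1<\cdots$. Suppose that every block starts and finishes a step within each interval $(k_{n-1},k_n]$. Then the error in (6) is at most $\delta^nd_0$ for $k\ge k_n$. In particular,* WPDG *converges whenever every block finishes infinitely many steps.*

*Proof.* We have $\ell_i(k_n)-1\ge k_{n-1}$ for all $i$. Thus $t_{k_n}\ge\delta^{-2}(1+t_{k_{n-1}})$, and so $t_{k_n}\ge\tau(n)$. Apply (6) and (9). If every block finishes infinitely many steps, such a sequence $(k_n)$ exists. $\square$

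The synchronous ratio is therefore kept over each of these intervals, however long the delays are.

## 4. The choice of the schedule.

When the schedule is at our disposal, (7) suggests activating a block only when its output register is empty. We call *balanced* the schedule without delay given by

$$I_k=J_k=\{i:\ t_{i,k-1}=t_{k-1}\}.$$

It depends only on $\delta_1,\dots,\delta_m$. For $\delta<1$ and $0<\varepsilon<1$, let

$$t(\varepsilon)=\frac{\varepsilon^{-2}-1}{1-\delta^2},\qquad n_i(\varepsilon)=\left\lceil\frac{\log\left(1+(1-\delta_i^2)t(\varepsilon)\right)}{2\log(1/\delta_i)}\right\rceil.\tag{10}$$

By (9), $n_i(\varepsilon)$ is the least $n$ with $\tau_i(n)\ge t(\varepsilon)$.

THEOREM 4.1. *Under the assumptions of Theorem 3.2, run* WPDG *with the balanced schedule.*

(i) *Every block makes infinitely many steps. For $n\ge0$, step number $n+1$ of block $i$ returns a pair with*

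$$\|(\hat u_i,\hat v_i)-(x_i^*,y_i^*)\|\le\delta_i^{\,n}d_0.$$

(ii) *Let $\delta<1$ and $0<\varepsilon<1$. At the first $k$ with $t_k\ge t(\varepsilon)$, the error in (6) is at most $\varepsilon d_0$, and block $i$ has made exactly $n_i(\varepsilon)$ steps.*

*Proof.* An active block has $t_{i,k}=\delta_i^{-2}(1+t_{i,k-1})$. Hence $t_{i,k}=\tau_i(n)$ when it has made $n$ steps, and its next step takes place at an iteration $k$ with $t_{k-1}=\tau_i(n)$.

Since $I_k$ is never empty, some block makes infinitely many steps. As $\tau_i(n)\ge n$, this forces $t_k\to\infty$. The inequality $t_{i,k}\ge t_k$ then shows that every block makes infinitely many steps.

Just before step $n+1$ of block $i$, we have $\beta_i=\gamma_i=0$. The argument of that step is therefore $q_i=z_i^{k-1}$. Its coefficient in (5) is $\delta_i^{-2n}$ by (9), so $\|q_i-z_i^*\|\le\delta_i^nd_0$. Finally,

$$\|(\hat u_i,\hat v_i)-(x_i^*,y_i^*)\|^2=\tfrac12\|q_i-z_i^*\|^2+\tfrac12\|C_iq_i-w_i^*\|^2\le\|q_i-z_i^*\|^2.$$

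This proves (i). In (ii), the error estimate is (6). Step $n+1$ of block $i$ is made before the algorithm stops exactly when $\tau_i(n)<t(\varepsilon)$, which gives the count. $\square$

Part (i) allows $\delta_j=1$ for $j\ne i$. If (P) is solvable, a strongly monotone Lipschitz block thus keeps its own ratio even when the others are only maximal monotone. The other blocks are then activated increasingly often between two of its steps.

Since $1+t(\varepsilon)\le\varepsilon^{-2}/(1-\delta^2)$, we have

$$n_i(\varepsilon)\le1+\frac{1}{\log(1/\delta_i)}\,\log\frac1{\varepsilon\sqrt{1-\delta^2}}.\tag{11}$$

Let $\kappa_i=L_i/\rho_i$. The factor $1/\log(1/\delta_i)$ is at most $\kappa_i$ under (2) and at most $\sqrt{\kappa_i}/2$ under (3). For blocks of type M, the total number of steps is therefore governed by $\sum_i\kappa_i$ in place of $m\max_i\kappa_i$. Table 1 evaluates the bounds on an example.

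TABLE 1. *Proximal steps required by each bound for four blocks of type M, with $L_i=1$ and $\varepsilon=10^{-6}$.*

| $\kappa_i$ | SPDG [13] | Peaceman–Rachford [8] | WPDG, balanced |
|---:|---:|---:|---:|
| 2 | 55249 | 13816 | 31 |
| 10 | 55249 | 13816 | 161 |
| 100 | 55249 | 13816 | 1497 |
| 1000 | 55249 | 13816 | 13816 |

The balanced schedule may use up to one projection per proximal step. The next schedule saves steps without adding any iteration to the synchronous method.

THEOREM 4.2. *Let $\delta<1$ and $I_k=J_k=\{i:t_{i,k-1}<\tau(k)\}$. Then the error in (6) is at most $\delta^kd_0$ for every $k$. If $\delta_i<\delta^\nu$ for an integer $\nu\ge1$, consecutive steps of block $i$ are eventually at least $\nu$ iterations apart.*

*Proof.* We show by induction that $t_k=\tau(k)$, the minimum in (4) being attained by every block with $\delta_i=\delta$. An active block has

$$t_{i,k}=\delta_i^{-2}(1+\tau(k-1))=(\delta/\delta_i)^2\tau(k)\ge\tau(k).$$

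An inactive block has $t_{i,k}\ge\tau(k)$ by definition. A block with $\delta_i=\delta$ is active and gives equality. This completes the induction, and the error bound follows from (6) and (9).

After a step at iteration $\ell$, block $i$ remains inactive as long as $\tau(k)\le(\delta/\delta_i)^2\tau(\ell)$. For large $\ell$ this holds up to $k=\ell+\nu-1$, because

$$\frac{\tau(\ell+\nu-1)}{\tau(\ell)}\longrightarrow\delta^{-2(\nu-1)}<(\delta/\delta_i)^2.\qquad\square$$

## 5. Optimality of the bounds.

Fix for each block a type, M or G, and constants $0<\rho_i<L_i$. Take $\lambda_i$ and $\delta_i$ from (2) or (3). A problem with these data is called *admissible*; its spaces and its subspace are arbitrary. After a translation, the starting pair is $(0,0)$, so $d_0=\|z^*\|$.

DEFINITION 5.1. *A method knows the spaces, the subspace $A$, and the constants, and it may use a random seed. A query to block $i$ consists of $\lambda\ge0$ and $q\in X_i$. The answer is the pair $(u,v)\in\mathrm{Gr}(T_i)$ with $u+\lambda v=q$. The method follows a schedule if it queries the blocks of $I_k$ and receives the answers of $J_k$ at iteration $k$. Each query is a measurable function of the seed and of the answers from earlier iterations. The output $\hat z$ is a measurable function of the seed and of all answers received.*

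A method may thus change the scaling at every step, evaluate $T_i$ by taking $\lambda=0$, and compute freely with $A$. Its output represents the pair $(\hat z_A,\hat z_B)$. Other pairs need not be considered, since projection on $A\times B$ does not increase the error.

THEOREM 5.2. *Fix a schedule, an iteration $k$, a block $\iota$, and $\eta\in(0,1)$. For every method following the schedule up to iteration $k$, there is an admissible problem with affine blocks and $z^*\ne0$ such that*

$$\mathbb E\|\hat z_\iota-z_\iota^*\|^2\ge\frac{(1-\eta)\,d_0^2}{1+(1-\delta_\iota^2)t_k}.$$

*Consequently no coefficient in (5) can be increased, and (6) is the best possible worst-case bound.*

*Proof.* We build a random problem along a path that attains the minima in (4).

*The path.* Follow (4) backward from $k$ until the value zero is reached. This gives $n\ge0$, iterations $0\le k_0<\dots<k_n=k$, and blocks $i_0,\dots,i_n$ with two properties. Block $i_0$ has finished no step by iteration $k_0$, and for $1\le j\le n$,

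$$\ell_{i_j}(k_j)=k_{j-1}+1,\qquad t_{k_j}=\delta_{i_j}^{-2}(1+t_{k_{j-1}}).$$

Take an integer $s>n$, and put $i_j=\iota$ and $k_j=k$ for $n<j\le s$. For all $1\le j\le s$ we then have:

(∗) Every step of block $i_j$ finished by iteration $k_j$ was started by iteration $k_{j-1}+1$.

Define $c_1=1$ and $c_{j+1}=\delta_{i_j}c_j$. For $1\le j\le n$ we have $c_{j+1}^2t_{k_j}=c_j^2+c_j^2t_{k_{j-1}}$, and hence $\sum_{j\le n}c_j^2=c_{n+1}^2t_k$. The remaining $c_j$ form a geometric sequence of ratio $\delta_\iota$. Therefore

$$\lim_{s\to\infty}\frac{\sum_{j=n+1}^sc_j^2}{\sum_{j=1}^sc_j^2}=\frac1{1+(1-\delta_\iota^2)t_k}.\tag{12}$$

*The problem.* Let $E_j,F_j$, $0\le j\le s$, be copies of $\mathbb R^D$ with $D>2k$. We call $E_j\oplus F_j$ link $j$, and let $X_i$ be the sum of the links with $i_j=i$. Let $R$ exchange $F_{j-1}$ and $E_j$ for $1\le j\le s$, and let it fix $E_0$ and $F_s$. This is the reflection in its fixed subspace, which we take as $A$. A block absent from the path is given $X_i=\mathbb R\subset A$ and $T_i=I$; its solution component is zero and we ignore it.

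Let $U_0=I$. Choose independently a uniform unit vector $g_1\in\mathbb R^D$ and uniform orthogonal matrices $U_1,\dots,U_s$. Put $g_{j+1}=U_jg_j$ for $j\ge1$. On link $j$ define

$$K(e,f)=(\sigma_{i_j}U_j^{\mathsf T}f,\ U_je),$$

where $\sigma_i=-1$ for type M and $\sigma_i=1$ for type G. The restriction $K_i$ of $K$ to $X_i$ is orthogonal, with $K_i^{\mathsf T}=\sigma_iK_i$ and $K_i^2=\sigma_iI$. Let $b\in X$ equal $g_1$ in $F_0$ and zero elsewhere, and define

$$\mathrm{Gr}(T_i)=\{(u,v):\ u-v=\delta_iK_i(u+v)+b_i\}.$$

The operator $T_i$ is affine, with linear part $(I+\delta_iK_i)^{-1}(I-\delta_iK_i)$. For type M this matrix is orthogonal, and its symmetric part is

$$\frac{1-\delta_i^2}{1+\delta_i^2}\,I=\frac{\rho_i}{L_i}\,I.$$

For type G it is symmetric, with eigenvalues $(\rho_i/L_i)^{\pm1/2}$. In both cases its constants are $\lambda_i\rho_i$ and $\lambda_iL_i$, so the problem is admissible. Also $z^*\ne0$, because $b\ne0$.

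Let $\tilde z$ equal $c_jg_j$ in $E_j$ for $1\le j\le s$ and zero elsewhere. The only nonzero component of $RC\tilde z-\tilde z$ is $c_{s+1}g_{s+1}$, in $F_s$. Since $RC$ is a $\delta$-contraction,

$$\|z^*-\tilde z\|\le\frac{c_{s+1}}{1-\delta}.\tag{13}$$

*The information in the answers.* If $(u,v)$ answers the query $(\lambda,q)$, then

$$\left((1+\lambda)I+(1-\lambda)\delta_iK_i\right)(u+v)=2q-(1-\lambda)b_i.$$

The matrix on the left is invertible, and $K_i^2=\sigma_iI$. Thus $u$ and $v$ are known linear combinations of $q$, $K_iq$, $b_i$, and $K_ib_i$. We may therefore replace the answer by a more informative one. For each link $j\ge1$ of the block, it gives $U_je$ and $U_j^{\mathsf T}f$, where $(e,f)$ is the component of $q$ in that link. If the block is $i_0$, it also gives $g_1$.

A *history* consists of the seed and a sequence of such disclosures, each requested on the basis of earlier ones. A history determines $U_j$ on the subspace $E'_j$ spanned by the disclosed vectors $e$ and $U_j^{\mathsf T}f$. Put $F'_j=U_jE'_j$. In all histories used below, these subspaces have dimension at most $2k$.

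Conditionally on a history, $g_1,U_1,\dots,U_s$ are independent. The vector $g_1$ is either known or uniform, and $U_j$ is uniform among the orthogonal matrices with the known restriction to $E'_j$. This follows by induction on the disclosures. The next request is fixed by the history, and fixing one more value of $U_j$ or $U_j^{\mathsf T}$ leaves $U_j$ uniform on the matrices that remain possible.

For $j\ge1$, let $\mu_j$ be the squared norm of the projection of $g_j$ on $E'_j$. It is also the squared norm of the projection of $g_{j+1}$ on $F'_j$. Let $\mu_0=1$ if $g_1$ has been disclosed and $\mu_0=0$ otherwise. These quantities can only increase as the history grows.

Let $j\ge1$. Given the history and $g_j$, the projection of $g_{j+1}$ on $F'_j$ is fixed. The remainder has norm at most one, and its law is invariant under the orthogonal group of $(F'_j)^\perp$. Put $\zeta=1/(D-2k)$. For any vector $a$ determined by the history with $\|a\|\le1$, we obtain

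$$\mathbb E\langle a,g_{j+1}\rangle^2\le\mathbb E\mu_j+\zeta,\qquad\text{and}\qquad\mathbb E\langle a,g_{j+1}\rangle^2\le\zeta\ \text{ if }a\perp F'_j.\tag{14}$$

The first inequality also holds for $j=0$.

*Progress along the path.* Let $M_j$ be the mean of $\mu_j$ for the history formed by the answers received through iteration $k_j$. The choice of $i_0$ gives $M_0=0$.

Let $j\ge1$, and consider a step of block $i_j$ finished by iteration $k_j$. Let $\mathcal H$ be the history available when it started, and let $(e,f)$ be its query on link $j$. By (∗), $\mathcal H$ contains only answers received through iteration $k_{j-1}$. It contains all earlier answers of block $i_j$, so it determines the subspace $E'_j$ that this step enlarges.

The disclosure of $U_je$ adds to $E'_j$ at most one new orthogonal unit vector $a$, which is determined by $\mathcal H$. It increases $\mu_j$ by $\langle a,g_j\rangle^2$, whose mean is at most $M_{j-1}+\zeta$ by (14).

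The disclosure of $U_j^{\mathsf T}f$ then adds to $F'_j$ at most one new orthogonal unit vector $a'$, which is determined by $\mathcal H$ and $U_je$. It increases $\mu_j$ by $\langle a',g_{j+1}\rangle^2$, whose mean is at most $\zeta$.

There are at most $k$ such steps, so

$$M_j\le k(M_{j-1}+2\zeta).$$

For fixed $k$ and $s$, all the $M_j$ are therefore $O(1/D)$, uniformly over the methods.

*The error.* For $n<j\le s$, let $a_j$ be the unit vector along the $E_j$ component of $\hat z$, with $a_j=0$ if that component vanishes. Since $k_{j-1}=k$, (14) gives

$$\mathbb E\langle a_j,g_j\rangle^2\le M_{j-1}+\zeta=O(1/D).\tag{15}$$

The squared distance from $c_jg_j$ to any multiple of $a_j$ is at least $c_j^2(1-\langle a_j,g_j\rangle^2)$. All these links belong to block $\iota$, and hence

$$\mathbb E\|\hat z_\iota-\tilde z_\iota\|^2\ge(1-O(1/D))\sum_{j=n+1}^sc_j^2.$$

We also have $\|\tilde z\|^2=\sum_{j=1}^sc_j^2$, and the right side of (13) tends to zero as $s\to\infty$. Take $s$ large and then $D$ large. By (12), the asserted inequality holds on average over $g_1,U_1,\dots,U_s$. It therefore holds for at least one realization. $\square$

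We now let the method choose the order of the blocks. An *adaptive* method receives each answer at once and selects the next block and query from everything it has seen. It has *accuracy* $\varepsilon$ if $\mathbb E\|\hat z-z^*\|^2\le\varepsilon^2d_0^2$ on all admissible problems. Put

$$\omega=\sum_{i=1}^m\frac1{\log(1/\delta_i)}.$$

THEOREM 5.3. (i) *Let $0<\varepsilon<1$ and let $N_1,\dots,N_m$ be nonnegative integers. There is an adaptive method of accuracy $\varepsilon$ that makes at most $N_i$ queries to each block $i$ if and only if $N_i\ge n_i(\varepsilon)$ for all $i$.*

(ii) *Let $\varepsilon_N$ be the infimum of the accuracies of adaptive methods that make at most $N$ queries in total. Then*

$$m^{-1/2}e^{-N/\omega}\le\varepsilon_N\le(1-\delta^2)^{-1/2}e^{-(N-m)/\omega}.$$

*Thus the optimal speed ratio per proximal step is $e^{-1/\omega}$.*

*Proof.* Sufficiency in (i) is Theorem 4.1. For necessity, fix $i$. Consider a schedule without delay that has $N_i$ iterations in which only block $i$ is active. Before, between, and after them, place $\sum_jN_j$ iterations in which all the other blocks are active. By adding unused queries, the adaptive method can be made to follow this schedule.

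Since $t_\ell\le t_{i,\ell}$ for every $\ell$, induction in (4) gives $t_k\le\tau_i(N_i)$ at the last iteration. Apply Theorem 5.2 to a block with $\delta_\iota=\delta$ and let $\eta\to0$. This yields $\tau_i(N_i)\ge t(\varepsilon)$, that is, $N_i\ge n_i(\varepsilon)$.

The upper bound in (ii) follows by summing (11). If that bound is at least one, the starting point already achieves it.

For the lower bound, give each block an independent copy of the one-block problem in the proof of Theorem 5.2, and let $A$ be the product of their subspaces. Rescale each $b_i$, and with it the numbers $c_j$, so that $\|\tilde z_i\|=1$. Let $Q_i$ be the random number of queries made to block $i$.

Fix $i$ and $n\le N$. Regard the other blocks as part of the seed, and stop with output zero if more than $n$ queries to block $i$ are requested. This defines a one-block method with $n$ iterations without delay. The path for that schedule has length $n$, and the random problem does not depend on $n$. Hence (15) shows that, for the original method and the links $j>n$ of block $i$,

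$$\mathbb E\left[\mathbf 1_{\{Q_i=n\}}\langle a_j,g_j\rangle^2\right]=O(1/D).$$

Summing over $n$ and $j$, we get

$$\mathbb E\|\hat z_i-\tilde z_i\|^2\ge\mathbb E\sum_{Q_i<j\le s}c_j^2-O(1/D).$$

As $s\to\infty$, the sum on the right tends to $\delta_i^{2Q_i}$, uniformly for $Q_i\le N$. Because $\sum_iQ_i\le N$, some block satisfies $Q_i\log(1/\delta_i)\le N/\omega$. Thus $\sum_i\delta_i^{2Q_i}\ge e^{-2N/\omega}$ in every run. Since $\|\tilde z\|^2=m$, the lower bound follows from (13) by taking $s$ and then $D$ large. $\square$

We end with the practical meaning of these results. If the proximal steps dominate the cost, the balanced schedule is optimal in the worst case. If projections are expensive, the schedule of Theorem 4.2 keeps the synchronous ratio per projection. If the machine imposes the schedule, WPDG has the best guarantee for that schedule. In all cases the algorithm needs valid constants $\delta_i$. The lower bounds use specially built subspaces of large dimension, so they do not exclude faster methods for a particular $A$ or in a fixed dimension.

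## Appendix.

We compare WPDG with the usual iterations of the map $RC$. In the variable $z=x+y$, SPDG is the Douglas–Rachford iteration $z\leftarrow\frac12(z+RCz)$, and the Peaceman–Rachford iteration is $z\leftarrow RCz$. Suppose that all blocks start and finish at every iteration and that all $\delta_i$ are equal. Then part (c) empties every output register, and WPDG is the Peaceman–Rachford iteration.

Random sweeping [7] replaces $z_i$ by $(RCz)_i$ with probability $\pi_i\in(0,1]$, independently of the past. Each replacement costs one proximal step. Let $\delta<1$ and

$$W(z)=\sum_i\pi_i^{-1}\|z_i-z_i^*\|^2.$$

By (1), the next point $z^+$ satisfies

$$\mathbb E\,W(z^+)\le\sum_i\left(\frac{1-\pi_i}{\pi_i}+\delta_i^2\right)\|z_i-z_i^*\|^2\le(1-c)W(z),\qquad c=\min_i\pi_i(1-\delta_i^2).$$

According to this estimate, the expected number of steps of block $i$ per unit of $\log(1/\varepsilon)$ is

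$$\frac{2\pi_i}{-\log(1-c)}\ge\frac2{1-\delta_i^2}\cdot\frac c{-\log(1-c)}\ge\frac1{\log(1/\delta_i)}.$$

The last inequality holds because $c\le1-\delta^2\le1-\delta_i^2$ and $c\mapsto-c/\log(1-c)$ is strictly decreasing. It is strict for every block with $\delta_i<\delta$. The right side is the count that the balanced schedule attains deterministically.
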